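# Arithmetic error bounds for two-stage ambiguous stochastic integer programs with many mean-MAD parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage mixed-integer recourse models whose independent random parameters are known only through mean-MAD information. Postek, Romeijnders, den Hertog and van der Vlerk (2019) approximate such a model using the distribution that is worst-case for continuous recourse. They bound the error by twice the uniform distance between the value function and a convex approximation. We replace this bound by a constant times the *resolution* $\delta$, which measures the coarsest grid that the supports and means approximately fit. We assume rational complete recourse, many parameters with a large and balanced total dispersion, and an approximating solution at which the marginal cost of each parameter is uncertain. Under these assumptions the order $\delta$ is best possible. For continuous value functions the error is $O(\delta^2)$, and it is zero once $\delta$ is below a threshold. We verify the assumptions for a capacity planning model with a fixed second stage and $n$ comparable parameters. For large $n$ and randomly drawn support widths, its error is with high probability exponentially small in $n$, and zero in the continuous case.

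*Keywords:* Stochastic programming; Ambiguity; Integer recourse; Mean absolute deviation; Error bounds

## 1. Introduction

Capacity is often bought before demand is known. A hospital reserves operating time for many patients, and a carrier books space for many shippers. Shortages are repaired afterwards in whole shifts or whole vehicles. Of each individual demand, the planner may know little more than a range, a mean and a mean absolute deviation (MAD). The result is an ambiguous mixed-integer recourse model with far more random parameters than constraints.

For continuous recourse, the inequalities of Ben-Tal and Hochman (1972) give a discrete worst-case distribution that does not depend on the first-stage decision. Postek, Romeijnders, den Hertog and van der Vlerk (2019), referred to as PRHV19, use this distribution for integer recourse as well. Their Theorem 1 bounds the resulting errors by $2\|v-\hat v\|_\infty$, where $v$ is the value function and $\hat v$ is any convex approximation. This bound does not benefit from the pooling of many parameters.

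Smaller bounds are available when the right-hand side has a *known density*. See Klein Haneveld, Stougie and van der Vlerk (2006), Romeijnders, Schultz, van der Vlerk and Klein Haneveld (2016), van der Laan, Romeijnders and van der Vlerk (2018), van Beesten and Romeijnders (2022), and Kryeziu (2026). These results do not cover a mean-MAD ambiguity set, which contains discrete distributions. For simple integer recourse, Xie and Ahmed (2018) treat mean-support information, and van Beesten, Romeijnders and Morton (2022) obtain convexity by restricting the ambiguity set to smoothed distributions. For the fully ambiguous mean-MAD model with general mixed-integer recourse, we know of no improvement on PRHV19.

We keep both the ambiguity set and the approximating models, and show that the error can be far smaller. To profit from rounding, an adversary has to align many marginal distributions with a common grid. This takes mass away from the extreme points and lowers the convex part of the expected costs. Under the conditions of Section 3, the loss exceeds the gain unless the data nearly fit such a grid already.

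Our measure of fit adapts the least common denominator of Rudelson and Vershynin (2008). We use the logarithmic threshold of Vershynin (2014) and the symmetrization of Livshyts, Tikhomirov and Vershynin (2021), who also study stability under perturbations. The smoothing technique goes back to Esseen (1966). That generic atomic distributions behave much like continuous ones in limit theorems is also known; see Angst and Poly (2017). The new step is to control all distributions in the ambiguity set at once, by charging their lattice structure to the loss in convex costs.

Our contributions are the following.

- For rational complete recourse, and for solutions that are regular (Definition 1) and have large dispersion, we prove an error bound of order $\delta$ and show that this order is optimal.
- If the value function is moreover continuous, we prove a bound of order $\delta^2$ and give a condition under which the approximation is exact.
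- For capacity planning with many comparable demands and randomly drawn support widths, we obtain exponentially small or zero error with high probability.

Section 2 describes the model, Section 3 presents the error bounds, and Section 4 applies them to capacity planning. The longer proofs are in Appendix A.

## 2. Two-stage ambiguous mixed-integer recourse models

Consider the model

$$
\eta^*:=\inf_{x\in X}G(x),\qquad G(x):=\sup_{\mathbb P\in\mathcal P_z}\mathbb E_{\mathbb P}[c^\top x+v(x,z)], \tag{1}
$$

where $z=(\xi,\omega)$ and

$$
v(x,z)=\phi\big(q(\xi),h(\omega)-T(\omega)x\big),\qquad \phi(q,s):=\inf\{q^\top y: Wy=s,\ y\in Y\}.
$$

Under each $\mathbb P\in\mathcal P_z$ the components of $z$ are independent. Each has a prescribed support interval, mean, MAD, and probability of being at least its mean. For $\omega_i$, $i=1,\dots,n$, we denote these by $[a_i,b_i]$, $\mu_i$, $d_i$ and $\beta_i$. The Euclidean norm is written $|\cdot|$.

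**Assumption 1.** The maps $q,h,T$ are affine, $\mathcal P_z$ is non-empty, and all MADs are positive. The matrix $W$ is rational and has $m$ rows. The set $Y$ consists of the points of a rational polyhedron in $\mathbb R^{n_2}_+$ for which specified coordinates are integer. The value $\phi(q(\xi),s)$ is finite for all $s\in\mathbb R^m$ and all admissible $\xi$.

Rationality and complete recourse are not needed in PRHV19, but they are usual in work on mixed-integer recourse.

### 2.1. Worst-case expectation

Let $\bar z=(\bar\xi,\bar\omega)$ have independent components, distributed as follows. Each $\bar\xi_j$ is distributed as the conditional mean of $\xi_j$ given whether $\xi_j$ is at least its mean. This two-point distribution is the same for all $\mathbb P\in\mathcal P_z$. Each $\bar\omega_i$ satisfies

$$
\mathbb P\{\bar\omega_i=a_i\}=\frac{d_i}{2(\mu_i-a_i)},\qquad \mathbb P\{\bar\omega_i=b_i\}=\frac{d_i}{2(b_i-\mu_i)}, \tag{2}
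$$

with the remaining mass at $\mu_i$. We write $\bar P$ for the distribution of $\bar\omega$. The approximating model is

$$
\tilde\eta:=\inf_{x\in X}\tilde G(x),\qquad \tilde G(x):=c^\top x+\mathbb E[v(x,\bar z)]. \tag{3}
$$

For an optimal solution $\tilde x$ of (3), Theorem 1(ii) of PRHV19 states that

$$
0\le\eta^*-\tilde\eta\le2\|v-\hat v\|_\infty,\qquad G(\tilde x)-\eta^*\le2\|v-\hat v\|_\infty, \tag{4}
$$

whenever $\hat v$ is convex in $x$, convex in $\omega$ and concave in $\xi$. Part (i) of that theorem gives similar bounds for the model in which $\hat v$ replaces $v$.

### 2.2. The second-stage value function

Put $V(s):=\mathbb E[\phi(q(\bar\xi),s)]$, and define $\ell(s)$ in the same way with integrality relaxed. By the *second-stage data* we mean $W$, $Y$ and the distribution of $q(\bar\xi)$. The next two lemmas collect essentially known facts.

**Lemma 1.** *There is a constant $L\ge1$, depending only on the second-stage data, with the following properties.*

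(i) *The function $\ell$ is convex and $L$-Lipschitz, $V$ is lower semicontinuous, and $0\le V-\ell\le L$.*

(ii) *In any affine subspace of $\mathbb R^m$, every unit ball can be cut by at most $L$ hyperplanes of that subspace into cells, on whose relative interiors $V$ is affine with gradient of norm at most $L$.*

**Proof.** See Appendix A. □

**Lemma 2.** *With $S:=h(\omega)-T(\omega)x$,*

$$
\tilde G(x)=c^\top x+\mathbb E_{\bar P}V(S)\ \le\ c^\top x+\sup_{\mathbb P\in\mathcal P_z}\mathbb E_{\mathbb P}V(S)=G(x).
$$

**Proof.** The distribution of $\bar\xi$ is feasible and $v$ is concave in $\xi$. The last equality therefore follows from independence and the conditional Jensen inequality.

For the inequality, consider the following marginal of $\omega_i$. With probability $\beta_i$, use the distribution on $\{\mu_i,b_i\}$ with mean $\mu_i+d_i/(2\beta_i)$. Otherwise, use the one on $\{a_i,\mu_i-\epsilon\}$ with mean $\mu_i-d_i/(2(1-\beta_i))$. This marginal is feasible for small $\epsilon>0$ and converges to (2) as $\epsilon\downarrow0$. Lower semicontinuity of $V$ completes the proof. □

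## 3. Error bounds for models with many parameters

### 3.1. Regularity and resolution

For a fixed $x$, write

$$
S=s_0+\sum_i u_i(\omega_i-\mu_i),
$$

omitting the indices with $u_i=0$. Let $\mathcal U$ be the span of the $u_i$, and put

$$
\sigma^2:=\sum_i d_i^2|u_i|^2,\qquad B:=\max_i\,(b_i-a_i)|u_i|.
$$

Thus $\sigma$ is the total dispersion and $B$ is the largest effect of a single parameter. All these objects may depend on $x$.

**Definition 1.** Let $K\ge1$. A decision $x$ is *$K$-regular* if the following hold.

(a) We have $\sum_i d_i(b_i-a_i)|u_i|^2\le K\sigma^2$, and $\sum_i d_i^2(t^\top u_i)^2\ge\sigma^2|t|^2/K$ for all $t\in\mathcal U$.

(b) For every $i$ there is an $s\in s_0+\mathcal U$ with $|s-s_0|\le K\sigma$ such that, with $e_i:=u_i/|u_i|$,
$$
\ell(s+\sigma e_i)-2\ell(s)+\ell(s-\sigma e_i)\ge\sigma/K.
$$

Condition (a) makes the dispersion of $S$ of order $\sigma$ in every direction in which $S$ is random. Condition (b) says that the LP marginal cost of each parameter changes within that range. Neither condition involves the integrality restrictions.

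Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. For a product distribution $P$ of $\omega$, with $\omega'$ an independent copy, define

$$
\Lambda_P(t):=\frac1\sigma\sum_i d_i|u_i|\;\mathbb E_P\big\langle t^\top u_i(\omega_i-\omega_i')\big\rangle,\qquad t\in\mathcal U.
$$

**Definition 2.** The *resolution* at $x$ is

$$
\delta:=\sup\Big\{\frac1{|t|}:\ t\in\mathcal U,\ |t|\ge\frac1{2B},\ \Lambda_{\bar P}(t)^2<(m+2)\log(\sigma|t|)\Big\}.
$$

The function $\Lambda_{\bar P}$ is an explicit sum with three terms per parameter. It is small at $t$ if most of the vectors $(b_i-\mu_i)u_i$ and $(\mu_i-a_i)u_i$, projected on the direction of $t$, are close to multiples of $1/|t|$. Since $\Lambda_{\bar P}$ is bounded, we always have $0<\delta\le2B$.

### 3.2. Worst-case mixed-integer expectation

**Theorem 1.** *Let Assumption 1 hold and let $K\ge1$. There are constants $N$ and $C$, depending only on $K$ and the second-stage data, such that the following hold at every $K$-regular $x$ with $\sigma\ge N(1+B)$.*

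(i) $0\le G(x)-\tilde G(x)\le C\delta$.

(ii) *If $V$ is continuous, then $G(x)-\tilde G(x)\le C\delta^2$.*

(iii) *If $V$ is continuous and $C\sigma\delta\le\min_i d_i|u_i|$, then $G(x)=\tilde G(x)$.*

*In particular, if an optimal solution $\tilde x$ of (3) is such a decision, then*

$$
0\le\eta^*-\tilde\eta\le C\delta,\qquad G(\tilde x)-\eta^*\le C\delta. \tag{5}
$$

*In case (ii), $\delta^2$ replaces $\delta$ in (5). In case (iii), $\tilde\eta=\eta^*$ and $\tilde x$ is optimal in (1).*

**Proof.** Statements (i)–(iii) are proved in Appendix A. The rest follows because Lemma 2 gives $\tilde G(\tilde x)=\tilde\eta\le\eta^*\le G(\tilde x)$. □

**Remark 1.** The conditions for (5) concern only the computed solution $\tilde x$, and the constants do not depend on $n$. No parameter needs a known distribution or a density. Since $\sigma\le B\sqrt n$, the theorem does require many parameters. The bound (4) remains available in all cases.

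**Remark 2.** If $Y$ is a mixed-integer orthant and the columns of the continuous variables positively span $\mathbb R^m$, then $V$ is Lipschitz. This covers models in which every constraint may be violated at a linear penalty. Such a $V$ is in general not convex.

### 3.3. Convex approximations

We turn to part (i) of the theorem of PRHV19. Let $q$ be deterministic. Let $\hat V$ be a convex function such that, for some $M$ and all Schwartz probability densities $p$ on $\mathbb R^m$,

$$
\|V-\hat V\|_\infty\le M,\qquad \Big|\int(V-\hat V)\,p\Big|\le M\int|\nabla p|. \tag{6}
$$

If $W$ is integer and $Y$ is a mixed-integer orthant, then the shifted LP-relaxation of Romeijnders et al. (2016) satisfies (6). It adds a constant to each affine piece of $\ell$, which gives the first inequality. The second is their total variation error bound, written for smooth densities.

Let $\hat x$ minimize $\hat G(x):=c^\top x+\mathbb E_{\bar P}\hat V(S)$ over $X$, with optimal value $\hat\eta$.

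**Theorem 2.** *Let Assumption 1 and (6) hold. Suppose that both $\tilde x$ and $\hat x$ are $K$-regular, with $\mathcal U=\mathbb R^m$ and $\sigma\ge N(1+B)$. Then*

$$
\max\big\{|\hat\eta-\eta^*|,\ G(\hat x)-\eta^*\big\}\le C'\max_{x\in\{\tilde x,\hat x\}}\Big(\delta(x)+\frac1{\sigma(x)}\Big),
$$

*where $C'$ depends only on $K$, $M$ and the second-stage data.*

**Proof.** See Appendix A. □

### 3.4. Tightness for simple integer recourse

**Proposition 1.** *Let $J$ be a positive integer, $X=\{0,1\}$ and $v(x,\omega)=\lceil x\sum_i\omega_i\rceil^+$. Let $a_i=-1$, $\mu_i=0$, $b_i=1+1/J$ and $d_i=\beta_i=1/2$. For all sufficiently large $n$ there is a cost $c$ such that $\tilde x=1$ is the unique solution of (3), satisfies the conditions for (5) with $K=6$, and has*

$$
\frac1J\le\delta\le\frac2J,\qquad \eta^*-\tilde\eta\ge\frac\delta{12},\qquad G(\tilde x)-\eta^*\ge\frac\delta{12}.
$$

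**Proof.** See Appendix A. □

Both bounds in (5) therefore have the right order. In this example the bound (4) is at least $1$ for every $J$, because $v$ has unit jumps.

**Remark 3.** Condition (b) cannot be dropped. Take $b_i=\sqrt2$ instead, let $n$ be even, and use the value function $\lceil n+\frac14+\sum_i\omega_i\rceil^+$, whose argument is always positive. The function $\Lambda_{\bar P}(t)/\sqrt n$ is continuous, independent of $n$ and positive for $t\ne0$, so $\delta\to0$. By Weyl's criterion, $\sum_i\bar\omega_i$ is asymptotically uniform modulo one. Hence $\bar P$ gives expected costs $n+\frac34+o(1)$, whereas the feasible choice $\omega_i=\pm\frac12$ gives $n+1$.

## 4. Capacity planning

### 4.1. Problem formulation

A planner buys amounts $x$ of $m$ resources at prices $c$. Customer $i$ requires $\omega_iu_i$, where $u_i$ is a fixed unit vector. Thus $h(\omega)=\sum_i\omega_iu_i$ and $T=I$, and we assume $h(\mu)\ge0$.

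Both $X$ and $Y$ are mixed-integer orthants, $W$ is integer, $q$ is deterministic, and Assumption 1 holds. We require $W^\top c<q$ componentwise. For simple integer recourse, this says that capacity has a positive price which is lower in advance than afterwards.

The customers are of comparable size and together use all resources: for some $\kappa\ge1$,

$$
d_i\ge1/\kappa,\qquad b_i-a_i\le\kappa,\qquad \sum_i u_iu_i^\top\succeq(n/\kappa)I. \tag{7}
$$

### 4.2. Error bounds for the capacity planning problem

To describe typical data recorded with precision $\rho\ge0$, let $w_1,\dots,w_n$ be independent random variables in $[0,\kappa]$ with densities bounded by $\kappa$. Suppose that $|b_i-a_i-w_i|\le\rho$ for all $i$. Subject to this and to Section 4.1, the ambiguity set may depend on $w$ in any way.

**Theorem 3.** *In this setting there are positive constants $n_0,C,\gamma$, depending only on $W,Y,q,c,\kappa$, such that for $n\ge n_0$ the following hold with probability at least $1-e^{-\gamma n}$ over $w$.*

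(i) *For every optimal $\tilde x$ in (3), both $\eta^*-\tilde\eta$ and $G(\tilde x)-\eta^*$ are at most $C(\rho+e^{-\gamma n})$.*

(ii) *If $V$ is continuous and $\rho\le\gamma/\sqrt n$, then $\tilde\eta=\eta^*$ and every such $\tilde x$ is optimal in (1).*

(iii) *For the shifted LP-relaxation, both $|\hat\eta-\eta^*|$ and $G(\hat x)-\eta^*$ are at most $C(\rho+n^{-1/2})$.*

**Proof.** See Appendix A. □

For example, let $X=\mathbb R_+$ and $0<c<1$, and suppose that shortages are covered by batches or by more expensive spot purchases:

$$
V(s)=\min\{y_1+2y_2:\ y_1+y_2\ge s,\ y_1\in\mathbb Z_+,\ y_2\ge0\}.
$$

Since $V(0)=0$ and $V(\frac12)=V(1)=1$, the bound (4) is at least $\frac12$ for every convex approximation. Under the conditions of Theorem 3(ii), the actual error is zero.

## 5. Conclusion

At regular solutions of models with many parameters and large dispersion, the error of the three-point approximation is bounded in terms of the arithmetic of the supports and means. The bound is of order $\delta$, and this order is attained. For continuous value functions and sufficiently fine resolution, the approximation is exact.

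The constants depend on the second stage and have not been computed, so our results give rates rather than numerical certificates. We have not treated the best-case expectation or models with few parameters.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Since $\bar\xi$ takes finitely many values, it suffices to treat one cost vector $q$. After adding slack variables, the relaxed feasible set is $\{y\in\mathbb R_+^{\bar n}:\bar Wy=(s,b')\}$, with $\bar W$ rational and $b'$ fixed. The relaxation has a finite value, since otherwise an integer recession direction of negative cost would give $\phi=-\infty$. Thus $\ell$ is finite, convex and polyhedral, and hence Lipschitz.

We use the proximity argument of Cook, Gerards, Schrijver and Tardos (1986). Let $y$ be optimal for the relaxation and let $y'$ be mixed-integer feasible. Write $y'-y=\sum_j\alpha_jg_j$ with at most $\bar n$ terms and $\alpha_j>0$. Here the $g_j$ are circuits of $\bar W$ (primitive integer kernel vectors of minimal support) that conform in sign to $y'-y$.

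Then $y+\sum_j\lambda_jg_j\ge0$ whenever $0\le\lambda_j\le\alpha_j$, so optimality of $y$ gives $q^\top g_j\ge0$. Hence $y'-\sum_j\lfloor\alpha_j\rfloor g_j$ is mixed-integer feasible and costs no more than $y'$. It lies within a constant distance of $y$, as there are finitely many circuits. This proves $0\le V-\ell\le L$.

By LP sensitivity (Schrijver, 1986, Theorem 10.5), $y$ can be chosen within a constant times $|s-s'|$ of a given optimal solution for $s'$. On any unit ball, $V$ is therefore the minimum of a bounded number of functions, one for each candidate value of the integer variables. By LP duality, each of these is finite on a polyhedron with boundedly many inequalities and $+\infty$ elsewhere. On that polyhedron it is a maximum of boundedly many affine functions, with gradients from a fixed finite set. In particular, $V$ is lower semicontinuous.

For (ii), cut the subspace wherever one of the inequalities is tight or two of the affine functions agree. Equations that hold everywhere or nowhere on the subspace are ignored. □

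### A.2. Two smoothing lemmas

Fix a $K$-regular $x$ with $\sigma\ge N(1+B)$. Identify $s_0+\mathcal U$ isometrically with $\mathbb R^k$, with $s_0$ as the origin, and restrict $V$ and $\ell$ to this space. In Sections A.2 and A.3, positive constants $C$ and $\gamma$ depend only on $K$ and the second-stage data. They do *not* depend on $N$, which we increase finitely many times.

Let $\mathcal M$ be the set of product distributions of $\omega$ with the prescribed supports, means and MADs. It contains $\bar P$. Under each member, $d_i^2\le\operatorname{Var}\omega_i\le d_i(b_i-a_i)$. For $|t|\ge1/(2B)$, put

$$
\theta(t):=\sqrt{(m+2)\log(\sigma|t|)}\ \ge\ \sqrt{\log(N/2)}. \tag{A.1}
$$

For $0<r\le2B$, call $R\in\mathcal M$ *$r$-spread* if $\Lambda_R(t)\ge\frac45\theta(t)$ whenever $1/(2B)\le|t|<1/r$. Every member of $\mathcal M$ is $2B$-spread, and $\bar P$ is $\delta$-spread.

Let $\zeta$ be an auxiliary symmetric random vector in $\mathbb R^k$, independent of $\omega$, with a Schwartz density and with $\mathbb Ee^{2\pi\mathrm it^\top\zeta}=0$ for $|t|\ge1$. Such a density is obtained by normalizing the squared Fourier transform of a smooth, real, even function supported in $\{|t|<\frac12\}$.

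Below, $S'$ denotes either $S$ or the sum $S_{i,w}$ obtained by freezing $\omega_i$ at a value $w\in[a_i,b_i]$.

**Lemma 3.** *Under an $r$-spread distribution $R$, the density $p$ of $S'+r\zeta$ satisfies*

$$
|\partial^\alpha p(s)|\le C\sigma^{-k-|\alpha|}(1+|s|/\sigma)^{-k-1}\quad\text{for }|\alpha|\le2, \tag{A.2}
$$

$$
p(s)\ge\gamma\sigma^{-k}\quad\text{for }|s|\le(K+2)\sigma. \tag{A.3}
$$

**Proof.** Let $A(t):=\sum_j\mathbb E[\langle t^\top u_j(\omega_j-\omega_j')\rangle^2]$, summed over the unfrozen indices. Since $\cos2\pi y\le1-8\langle y\rangle^2$, symmetrization gives

$$
|\mathbb Ee^{2\pi\mathrm it^\top S'}|\le e^{-4A(t)}.
$$

If $|t|\le1/(2B)$, all arguments of $\langle\cdot\rangle$ lie in $[-\frac12,\frac12]$. For large $N$, condition (a) then gives

$$
A(t)\ge2(\sigma^2/K-B^2)|t|^2\ge\sigma^2|t|^2/K.
$$

If $1/(2B)\le|t|<1/r$, we apply the Cauchy–Schwarz inequality with the weights $d_j|u_j|/\sigma$, whose squares sum to at most one. For large $N$,

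$$
A(t)\ge(\Lambda_R(t)-B/\sigma)^2\ge\theta(t)^2/2,
$$

so that $e^{-4A(t)}\le(\sigma|t|)^{-2m-4}$. If $|t|\ge1/r$, the characteristic function of $r\zeta$ vanishes.

The density $f$ of $Z:=(S'+r\zeta)/\sigma$ therefore has a Fourier transform with

$$
|\hat f(\tau)|\le C(1+|\tau|)^{-k-4}. \tag{A.4}
$$

By Fourier inversion, the derivatives of $f$ up to order three are bounded by $C$.

The unfrozen summands of $S'/\sigma$ are independent and centered. Their norms are at most one and their total variance is at most $K$. The frozen term has norm at most one, and $r\le\sigma$. Bernstein's inequality thus bounds each moment of $Z$ by a constant depending only on its order, $k$ and $K$.

Compare $\partial^\alpha f$ with its convolution with a mollifier of radius $\epsilon\le1$, and move the derivatives onto the mollifier. For $|\alpha|\le2$ this gives

$$
|\partial^\alpha f(s)|\le C\epsilon+C\epsilon^{-k-2}\,\mathbb P\{|Z-s|\le1\}.
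$$

Take $\epsilon=(1+|s|)^{-k-1}$ and apply Markov's inequality with the moment of order $(k+1)(k+3)$. After rescaling, this is (A.2).

The covariance matrix of $S'/\sigma$ lies between $I/(2K)$ and $KI$. Let $2\gamma>0$ be a lower bound on $\{|s|\le K+2\}$ for all centered normal densities with such a covariance matrix. Suppose that (A.3) fails for arbitrarily large $N$. Then there is a sequence of counterexamples with fixed $k$, with $B/\sigma\to0$ and $r/\sigma\to0$, and with converging covariance matrices. By the Lindeberg central limit theorem, $\hat f$ converges pointwise to the transform of one of these normal densities. By (A.4) and dominated convergence, $f$ converges uniformly to that density. This is a contradiction. □

Let $H\subset\mathbb R^k$ be the closed set of points at which $V$ is not locally affine.

**Lemma 4.** *There are constants $C_1,\gamma_1>0$ such that the following hold under every $r$-spread distribution.*

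(i) $\mathbb P\{\operatorname{dist}(S',H)\le\epsilon\}\le C(\epsilon+r)$ *for all $\epsilon\ge0$.*

(ii) $|\mathbb EV(S+r\zeta)-\mathbb EV(S)|\le C_1r$. *If $V$ is continuous, the left-hand side is also at most $Cr^2$.*

(iii) *The function $F_i(w):=\mathbb EV(S_{i,w}+r\zeta)$ satisfies $F_i''\ge2\gamma_1|u_i|^2/\sigma$ on $[a_i,b_i]$.*

(iv) *If $V$ is continuous and $F_i^0(w):=\mathbb EV(S_{i,w})$, then $F_i^0-F_i$ is $Cr|u_i|$-Lipschitz on $[a_i,b_i]$.*

**Proof.** (i) Tile $\mathbb R^k$ by unit cubes. By Lemma 1(ii), the $\epsilon$-neighborhood of $H$ has volume at most $C\epsilon$ in each cube. By (A.2) and $\sigma\ge1$, the suprema of $p$ over the cubes sum to at most $C$. Hence $\mathbb P\{\operatorname{dist}(S'+r\zeta,H)\le\epsilon\}\le C\epsilon$. If $M_0$ is a median of $|\zeta|$, independence gives

$$
\tfrac12\mathbb P\{\operatorname{dist}(S',H)\le\epsilon\}\le\mathbb P\{\operatorname{dist}(S'+r\zeta,H)\le\epsilon+M_0r\}\le C(\epsilon+r).
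$$

(ii) The function $V$ is affine on every ball that misses $H$. By Lemma 1,

$$
|V(s+y)-V(s)|\le L|y|+L\,\mathbf 1\{\operatorname{dist}(s,H)\le|y|\}.
$$

Conditioning on $\zeta$ and using (i) gives the first bound. If $V$ is continuous, then it is $L$-Lipschitz by Lemma 1(ii), and

$$
\big|\tfrac12V(s+y)+\tfrac12V(s-y)-V(s)\big|\le L|y|\,\mathbf 1\{\operatorname{dist}(s,H)\le|y|\}.
$$

The symmetry of $\zeta$ and (i) now give the second bound.

(iii) Let $p$ be the density of $S_{i,w}+r\zeta$, which is a Schwartz function. Let $\nu$ be the second distributional derivative of $\ell$ in direction $e_i$. It is a non-negative measure, and

$$
\frac{F_i''(w)}{|u_i|^2}=\int V\,\partial_{e_i}^2p=\int p\,d\nu+\int(V-\ell)\,\partial_{e_i}^2p.
$$

By (A.2), the last integral is at most $C/\sigma^2$ in absolute value.

Take $s$ from condition (b). For $y\perp e_i$ with $|y|\le\sigma/(8KL)$, the second difference in (b), evaluated at $s+y$, is at least $\sigma/(2K)$. The slope of $\tau\mapsto\ell(s+y+\tau e_i)$ therefore increases by at least $1/(2K)$ on $[-\sigma,\sigma]$. Integrating over $y$ shows that $\nu$ gives mass at least $\gamma\sigma^{k-1}$ to the centered ball of radius $(K+2)\sigma$. By (A.3),

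$$
F_i''(w)\ge|u_i|^2(\gamma/\sigma-C/\sigma^2),
$$

which proves (iii) for large $N$.

(iv) Fix $\zeta$ and the other parameters. The function $w\mapsto V(S_{i,w})-V(S_{i,w}+r\zeta)$ is $2L|u_i|$-Lipschitz. It is locally constant wherever $\operatorname{dist}(S_{i,w},H)>r|\zeta|$. For each $w$, this inequality fails with probability at most $Cr$, by (i). Integrating the derivative over $w$ and taking expectations proves (iv). □

### A.3. Proof of Theorem 1

By Lemma 2, it suffices to bound $\mathbb E_PV(S)-\mathbb E_{\bar P}V(S)$ from above for an arbitrary $P\in\mathcal M$.

*Step 1: coupling.* Let $\omega_i$ have its distribution under $P$. Let $[\lambda,\lambda']$ be the interval among $[a_i,\mu_i]$ and $[\mu_i,b_i]$ that contains it. Move $\omega_i$ at random to $\lambda$ or $\lambda'$, preserving its conditional mean. This preserves the mean and the MAD, so the result $\bar\omega_i$ has distribution (2).

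Given $\omega_i$, the displacement has second moment $(\omega_i-\lambda)(\lambda'-\omega_i)$. Its first absolute moment is $2/(\lambda'-\lambda)$ times this number. Moreover, $\lambda'-\lambda\ge d_i/2$. Hence

$$
d_i\,\mathbb E|\bar\omega_i-\omega_i|\le4\Delta_i,\qquad\text{where }\Delta_i:=\mathbb E(\bar\omega_i-\omega_i)^2. \tag{A.5}
$$

Put $D:=\sigma^{-1}\sum_i|u_i|^2\Delta_i$. Let $R_j\in\mathcal M$ take its first $j$ marginals from $\bar P$ and the others from $P$. Since $\langle\cdot\rangle$ is 1-Lipschitz, two independent copies of the coupling give, for all $j$ and $t$,

$$
\Lambda_{R_j}(t)\ge\Lambda_{\bar P}(t)-\frac{2|t|}\sigma\sum_i d_i|u_i|^2\,\mathbb E|\bar\omega_i-\omega_i|\ge\Lambda_{\bar P}(t)-8|t|D. \tag{A.6}
$$

*Step 2: a smoothing radius adapted to $P$.* Put $\gamma_2:=\gamma_1/(2C_1)$ and

$$
r:=\min\big\{2B,\ \max\{\delta,\gamma_2D\}\big\}.
$$

We claim that every $R_j$ is $r$-spread. This is immediate if $r=2B$. Otherwise, let $1/(2B)\le|t|<1/r$. Then $\Lambda_{\bar P}(t)\ge\theta(t)$ by Definition 2, and $|t|D\le1/\gamma_2$. By (A.6),

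$$
\Lambda_{R_j}(t)\ge\theta(t)-8/\gamma_2.
$$

As $\gamma_2$ does not depend on $N$, (A.1) allows us to choose $N$ so that $\theta(t)\ge40/\gamma_2$. This proves the claim.

*Step 3: replacing the marginals one at a time.* The distributions $R_{i-1}$ and $R_i$ define the same function $F_i$. By Lemma 4(iii) and $\mathbb E[\bar\omega_i\mid\omega_i]=\omega_i$,

$$
\mathbb E[F_i(\bar\omega_i)-F_i(\omega_i)]\ge\gamma_1|u_i|^2\Delta_i/\sigma. \tag{A.7}
$$

Summing over $i$ gives $\mathbb E_PV(S+r\zeta)\le\mathbb E_{\bar P}V(S+r\zeta)-\gamma_1D$. Applying Lemma 4(ii) to both $P$ and $\bar P$, we obtain

$$
\mathbb E_PV(S)-\mathbb E_{\bar P}V(S)\le2C_1r-\gamma_1D. \tag{A.8}
$$

If $\gamma_2D\ge\delta$, then $r\le\gamma_2D$ and the right-hand side of (A.8) is at most zero. Such a $P$ satisfies all three claimed bounds.

In the remaining case $r=\delta$, and (A.8) proves (i). Using the second bound of Lemma 4(ii) instead proves (ii).

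*Step 4: exactness.* Let $V$ be continuous and $r=\delta$. By (A.7), Lemma 4(iv) and (A.5),

$$
\mathbb E_{R_i}V(S)-\mathbb E_{R_{i-1}}V(S)=\mathbb E[F_i^0(\bar\omega_i)-F_i^0(\omega_i)]\ge|u_i|^2\Delta_i\Big(\frac{\gamma_1}\sigma-\frac{C\delta}{d_i|u_i|}\Big).
$$

If the constant in (iii) is large enough, its hypothesis makes every right-hand side non-negative. Summing over $i$ gives $\mathbb E_PV(S)\le\mathbb E_{\bar P}V(S)$. □

### A.4. Proof of Theorem 2

Constants may now depend on $M$. Let $\epsilon$ be the maximum on the right-hand side of the claim, and let $x\in\{\tilde x,\hat x\}$. The convex function $\hat V$ is within a constant of $\ell$, so it is $L$-Lipschitz.

Let $p$ be the density of $S+\delta\zeta$ under $\bar P$. By Lemma 4(ii), (6) and (A.2),

$$
|\tilde G(x)-\hat G(x)|\le C\delta+M\int|\nabla p|\le C\epsilon.
$$

By Theorem 1, also $|G(x)-\hat G(x)|\le C\epsilon$. Both claims follow from

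$$
\hat\eta\le\hat G(\tilde x)\le\tilde\eta+C\epsilon\le\eta^*+C\epsilon,\qquad \eta^*\le G(\hat x)\le\hat\eta+C\epsilon.\qquad\square
$$

### A.5. Proof of Proposition 1

At $x=1$ we have $\sigma=\sqrt n/2$, $2\le B\le3$, $s_0=0$ and $\ell(s)=s^+$. So this decision is 6-regular, and $\sigma\ge N(1+B)$ for large $n$.

The atom of $\bar\omega_i$ at zero has mass at least $\frac12$, and the other two have mass at least $\frac18$. Hence

$$
\Lambda_{\bar P}(t)\ge\frac{\sqrt n}8\big(\langle t\rangle+\langle t+t/J\rangle\big)\ge\frac{\sqrt n}8\langle t/J\rangle.
$$

For large $n$, this excludes all $t$ with $1/(2B)\le|t|\le J/2$ from the set in Definition 2. Since $\Lambda_{\bar P}(J)=0$, we obtain $1/J\le\delta\le2/J$.

Let each $\omega_i$ be an equal mixture of the distribution on $\{0,b_i\}$ with mean $\frac12$ and the distribution on $\{-1+\epsilon,-\epsilon^2\}$ with mean $-\frac12$. This is feasible and converges to $\bar P$ as $\epsilon\downarrow0$. For small $\epsilon$, the sum lies slightly above its limit if some component equals $-1+\epsilon$. Otherwise it lies at or slightly below its limit.

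The function $\lceil\cdot\rceil^+$ is left-continuous and jumps by one at each non-negative integer. With $\bar S:=\sum_i\bar\omega_i$, it follows that

$$
G(1)-\tilde G(1)\ge\mathbb P\{\bar S\in\mathbb Z_+\}-(3/4)^n.
$$

The variables $J\bar\omega_i$ are centered and take the values $-J$, $0$ and $J+1$, so their maximal span is one. The lattice local limit theorem (Petrov, 1975, Chapter VII) gives $\liminf_n\mathbb P\{\bar S\in\mathbb Z_+\}\ge1/(2J)$. Thus $G(1)-\tilde G(1)\ge1/(3J)$ for large $n$.

Choose $c$ so that $\tilde G(1)=-1/(6J)$. Since $G(0)=\tilde G(0)=0$, we get $\tilde x=1$, $\eta^*=0$ and $G(1)\ge1/(6J)$. Both errors are at least $1/(6J)\ge\delta/12$. □

### A.6. Proof of Theorem 3

*Regularity.* By (7), we have $\mathcal U=\mathbb R^m$, $B\le\kappa$ and $\sqrt n/\kappa\le\sigma\le\kappa\sqrt n$. Condition (a) holds for $K\ge\kappa^5$.

Since $W^\top c<q$, a ball around $c$ is dual feasible. Hence $\ell(s)\ge c^\top s+\gamma|s|$ for all $s$, and $\ell(0)=0$. With $s_0=h(\mu)-x$, Jensen's inequality gives

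$$
\min\{\tilde G(x),\hat G(x)\}\ge c^\top h(\mu)+\gamma|s_0|-C.
$$

At the feasible point $\lceil h(\mu)\rceil$, both objectives are at most $c^\top h(\mu)+C\sqrt n$. Every minimizer of either objective therefore has $|s_0|\le C\sigma$. So (b) holds with $s=0$ and a constant $K$ independent of $n$. Finally, $\sigma\ge N(1+B)$ for large $n$.

*Resolution.* Put $\Phi(t):=\sum_i\langle w_i\,t^\top u_i\rangle$ and fix $t$ with $|t|\ge1/(2\kappa)$. By (7), at least $n/(2\kappa)$ indices satisfy $(t^\top u_i)^2\ge|t|^2/(2\kappa)$. For each of them and $0<\epsilon<\frac12$,

$$
\mathbb P\{\langle w_i\,t^\top u_i\rangle\le\epsilon\}\le2\epsilon\kappa\Big(\kappa+\frac2{|t^\top u_i|}\Big)\le C\epsilon.
$$

Choose $\epsilon$ so that this probability is at most $\frac12$. Hoeffding's inequality then gives constants $\gamma_3,\gamma_4>0$, independent of $t$, with

$$
\mathbb P\{\Phi(t)\le3\gamma_3n\}\le e^{-\gamma_4n}.
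$$

The function $\Phi$ is $\kappa n$-Lipschitz. The shell $1/(2\kappa)\le|t|\le e^{\gamma_5n}$ contains a $(\gamma_3/\kappa)$-net with at most $Ce^{m\gamma_5n}$ points. If $0<\gamma_5\le\gamma_4/(2m)$, a union bound shows that $\Phi\ge2\gamma_3n$ on the whole shell with probability at least $1-Ce^{-\gamma_4n/2}$.

On this event, every $t$ in the shell with $\rho|t|\le\gamma_3$ satisfies

$$
\sum_i\langle(b_i-a_i)\,t^\top u_i\rangle\ge\gamma_3n.
$$

Both probabilities in (2) are at least $1/(2\kappa^2)$, so $\Lambda_{\bar P}(t)\ge\gamma_3\sqrt n/(2\kappa^6)$. For small enough $\gamma_5$ and large $n$, the square of this bound exceeds $(m+2)\log(\sigma|t|)$ throughout the shell. Hence, for every $x$,

$$
\delta\le\max\{\rho/\gamma_3,\ e^{-\gamma_5n}\}.
$$

Parts (i) and (iii) now follow from Theorems 1 and 2. Part (ii) follows from Theorem 1(iii), because $\sigma\le\kappa\sqrt n$ and $\min_i d_i\ge1/\kappa$. □
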